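\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Exactly balanced sampling that dominates independent sampling,\\
with probability bounds for active regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article deals with importance weighted subsampling of a fixed design. Take any
independent sampling scheme, of expected size $N$, and any $k$--dimensional space of
functions. We construct nonnegative random weights which sum every function of that space
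exactly, which are dominated by the independent weights in the convex order, with constant
one, and which use at most $(\sqrt N+28\sqrt k)^2$ labels on average. The order of this
overhead is optimal. A second theorem gives the same domination under general constraints
of small hereditary discrepancy. In regression, weighted least squares becomes exactly
linear in the weights and unbiased, and its asymptotic variance becomes a finite sample
bound, for arbitrary sampling probabilities and arbitrary misspecification.
\end{abstract}

\section{Introduction}

Suppose that the labels attached to a fixed design $t_1,\ldots,t_n$ obey
\begin{equation}\label{eq:model}
y_i=x_0(t_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
and that each label has to be paid for. The usual importance weighting scheme fixes
probabilities $p_i$, draws independent uniform variables $u_i$, buys $y_i$ when $u_i<p_i$
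and gives it the weight $1/p_i$. It uses $N=\sum_ip_i$ labels on average.

The merit of this scheme is that concentration inequalities apply to it, whatever $x_0$
may be. Its defect is that it reproduces nothing exactly. The Gram matrix of a linear model
is random and may be singular, and the least squares estimator is biased. For this reason
the choice of $p$ is commonly justified by asymptotic arguments
\citep{Wiens,KS,Sugiyama}. \citet{FL} look for finite sample bounds, and propose to choose
the scheme \emph{after} the $u_i$ have been drawn, so as to improve the realized design.
Their bounds contain a union bound over the candidate schemes and powers of $1/\min_ip_i$.

Their proposal raises a general question. How far can a sample be improved, once the $u_i$
are known, without losing any of the guarantees of independent sampling? We show that any
$k$ linear statistics can be made \emph{exact}, while the expectation of \emph{no} convex
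function of the weights increases. It is enough to alter $O(k+\sqrt{Nk})$ weights on average
(Theorem \ref{main}), and this order cannot be improved (Theorem \ref{lower}). There is no
condition on $p$, on $n$ or on the statistics, and no logarithmic factor. Taking the entries
of the Gram matrix as statistics gives probability bounds for a fixed model and for model
selection. Theorem \ref{general} treats constraints that are not linear equations, such as
uniform accuracy over a V--C class or spectral accuracy of a Gram matrix.

Combining balance with randomization is an old aim of survey sampling. Calibration
\citep{DS} is exact but biased. The cube method \citep{DT04} is unbiased and exact up to
$k$ units, but its variance formula \citep{DT05} is an approximation. Discrepancy walks give
finite sample bounds for \emph{linear} statistics: covariance and sub-Gaussian bounds for the
Gram--Schmidt walk \citep{BDGL,HSSZ}, and Bernstein bounds, up to constants, for iterated
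rounding \citep{Bansal}. The closest recent work constructs random signings with hard
discrepancy bounds and strong distributional properties, including convex order comparisons
and unbiased spectral sparsifiers \citep[see][]{Ercan,AS}. However, a nonuniform law on
signings is never dominated by the uniform one with constant one. Some fractional weights
are needed for that, and we determine how many. To our knowledge, no comparison of this kind
was known under general linear constraints. Its classical prototype is the comparison by
\citet{Hoeffding} of sampling without and with replacement. In regression with a
$d$--dimensional model, stable fits are known with $O(d\log d)$ independent labels
\citep{CM} or $O(d)$ dependent ones \citep{BSS,CP}, and unbiased fits by volume sampling
\citep{DWH}. These results use special sampling laws, whereas here $p$ is arbitrary.

The proof writes the centred weights as the score of an asymmetric Laplace density, as in
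quantile regression \citep[see][]{GJ}. It then conditions repeatedly on the difference of two
independent copies. Such doubling is familiar in information theory \citep[e.g.][]{GN}, and
the variance inequality behind it belongs to the theory of Pitman estimators \citep{KYBM}.
The new point is that the iteration splits a density into narrow pieces, on each of which
the score has mean exactly zero.

Section \ref{prelim} sets up the problem and states the main results. Section \ref{iter}
describes the iterative construction and studies its effective sample size. The proofs are
collected in Section \ref{app}.

\section{Preliminaries}\label{prelim}

\subsection{Basic assumptions}

Functions on the design are identified with vectors of $\R^n$. We write $f\circ g$ for the
coordinatewise product, $\one$ for the constant vector and $e_i$ for the coordinate vectors.
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean product and norm,
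and the spectral norm of a matrix. Errors are measured with given numbers $q_i>0$, through
$$\langle f,g\rangle_{n,q}=\frac1n\sum_{i=1}^nq_if_ig_i,\qquad
\|f\|_{n,q}^2=\langle f,f\rangle_{n,q}.$$
The statements about model \eqref{eq:model} use the following condition.
\begin{description}
\item[MC] The $\varepsilon_i$ are i.i.d.\ and centred, with variance $\sigma^2$, and
$\E|\varepsilon_i|^j\le\sigma^jj!/2$ for all integers $j\ge3$.
\end{description}
Sampling weights are always drawn independently of the noise.

\subsection{Discretization scheme}

Let $S\subset\R^n$ be a space of dimension $d$, with a basis $\phi_1,\ldots,\phi_d$ that is
orthonormal for $\langle\cdot,\cdot\rangle_{n,q}$. The models are the spaces
$S_m=\operatorname{span}\{\phi_j:j\in\mathcal I_m\}$, of dimension $d_m$. Every nested family
has this form. Let $R$ and $R_m$ be the projectors onto $S$ and $S_m$ for the same scalar
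product, and put
$$x_m=R_mx_0,\qquad b=x_0-Rx_0,\qquad
h_{m,i}=\frac{q_i}n\sum_{j\in\mathcal I_m}\phi_j(t_i)^2 .$$
The entries of a weighted Gram matrix are weighted sums of elements of
$$V_S=\operatorname{span}\{q\circ x\circ x':x,x'\in S\}.$$

\begin{ex}
For histograms and for the Haar spaces of a given resolution, $\dim V_S=d$. For
trigonometric polynomials or piecewise polynomials of a given degree in one variable,
$\dim V_S\le2d$, because multiplication doubles the degree. In general
$\dim V_S\le d(d+1)/2$.
\end{ex}

\subsection{Sampling scheme and importance weighting}

For $p\in(0,1]^n$ let $N=\sum_ip_i$, and let $\omega^p$ be the vector of independent weights
$\omega_i^p=\one_{u_i<p_i}/p_i$. A random vector $W\in\R^n$ is \emph{dominated by $p$} if
\begin{equation}\label{eq:cx}
\E\,\Phi(W)\le\E\,\Phi(\omega^p)\qquad\text{for every convex }\Phi:\R^n\to\R .
\end{equation}
This forces $\E W_i=1$ and $0\le W_i\le1/p_i$, and hence $P(W_i=1/p_i)\le p_i$. Call the
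coordinate $i$ \emph{fractional} if $0<W_i<1/p_i$, and let $F(W)$ be the number of fractional
coordinates. Only labels with $W_i>0$ are bought, and
\begin{equation}\label{eq:size}
\E\,\#\{i:W_i>0\}\le N+\E F(W).
\end{equation}
If $p\le p'$, then $\omega^p$ has the law of $\omega^{p'}\circ\omega^{p/p'}$ with independent
factors. By Jensen's inequality, domination by $p'$ then implies domination by $p$.

By the theorem of \citet{Strassen}, \eqref{eq:cx} holds if and only if $W$ and $u$ can be
coupled so that $W=\E(\omega^p\mid W)$. In this coupling $W_i=\omega_i^p$ unless $i$ is
fractional. Thus a dominated scheme keeps all the points of the independent sample and, after
seeing $u$, changes $F(W)$ of the $n$ weights.

Domination transfers probability bounds as well as expectations.

\begin{lema}\label{transfer}
Let $W$ be dominated by $p$ and let $\Phi(w,y)$ be convex in $w$. If
$P(\Phi(\omega^p,y)>B(\delta))\le\delta$ for all $\delta\in(0,1)$, then
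$$P\Big(\Phi(W,y)>\frac1\delta\int_0^\delta B(s)\,ds\Big)\le\delta .$$
If $B(\delta)$ is a concave function of $\log(1/\delta)$, this threshold is at most
$B(\delta/e)$.
\end{lema}

Given $W$, the estimator $\hat x_m$ minimizes over $S_m$ the empirical loss
$$L_n(x)=\frac1n\sum_{i=1}^nq_iW_i(y_i-x(t_i))^2 .$$

\subsection{Choosing a balanced sampling scheme}

We say that $W$ is \emph{balanced} on a subspace $V\subset\R^n$ if, almost surely,
$\sum_iW_iv_i=\sum_iv_i$ for all $v\in V$. The following is our main result.

\begin{thm}\label{main}
Let $p\in(0,1]^n$ and let $V\subset\R^n$ be a subspace of dimension $k$. There is a random
vector $W$ which is dominated by $p$, is balanced on $V$, and satisfies
$$\E\,\#\{i:W_i>0\}\le N+\E F(W)\le\big(\sqrt N+28\sqrt k\,\big)^2 .$$
\end{thm}

\begin{rem}
Balance gives $\langle W-\one,f\rangle=\langle W-\one,f-v\rangle$ for $v\in V$. So, for every
$f\in\R^n$ and every convex $\varphi:\R\to\R$,
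$$\E\,\varphi(\langle W-\one,f\rangle)\le
\inf_{v\in V}\E\,\varphi(\langle\omega^p-\one,f-v\rangle).$$
One set of weights therefore does as well, for each $f$, as independent sampling with the
best control variate for that $f$. In particular
$$\Var\Big(\sum_iW_if_i\Big)\le\min_{v\in V}\sum_i\Big(\frac1{p_i}-1\Big)(f_i-v_i)^2 .$$
The right side is the asymptotic variance of calibration. Here it is an exact bound, attained
with unbiased weights in $[0,1/p_i]$ and, when $k=o(N)$, with $(1+o(1))N$ labels.
\end{rem}

To apply the theorem to regression, consider the independent centred vectors
$$\zeta_{m,i}=\big(\omega_i^p\varepsilon_i+(\omega_i^p-1)b_i\big)R_me_i,\qquad
Z_m=\sum_i\zeta_{m,i}.$$
For $S_m=S$, the sum $Z_m$ is the first order term in the expansion of the least squares
error under independent sampling. Put
$$\mathcal V_m=\E\|Z_m\|_{n,q}^2
=\frac1n\sum_{i=1}^nq_ih_{m,i}\,\frac{\sigma^2+(1-p_i)b_i^2}{p_i},\qquad
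\lambda_m=\sup_{\|x\|_{n,q}=1}\E\langle Z_m,x\rangle_{n,q}^2,$$
and let $\Lambda_m=\inf\{c>0:\E\exp(\max_i\|\zeta_{m,i}\|_{n,q}/c)\le2\}$.

\begin{thm}\label{regression}
Assume [MC] and take $W$ from Theorem \ref{main} with $V=V_S$. For every $m$ the estimator
$\hat x_m$ is almost surely unique, and $\E\,\Phi(\hat x_m-x_m)\le\E\,\Phi(Z_m)$ for every
convex $\Phi$. In particular
\begin{equation}\label{eq:risk}
\E\hat x_m=x_m,\qquad\E\|\hat x_m-x_m\|_{n,q}^2\le\mathcal V_m .
\end{equation}
For $\eta,\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:prob}
\|\hat x_m-x_m\|_{n,q}\le B_m(\delta):=(1+\eta)\sqrt{\mathcal V_m}
+\sqrt{3\lambda_m\log(4e/\delta)}+C_\eta\Lambda_m\log(4e/\delta),
\end{equation}
where $C_\eta$ depends only on $\eta$.
\end{thm}

\begin{rem}
There is no remainder term in \eqref{eq:risk}, no exceptional event and no lower bound on
$p$. Minimizing $\mathcal V_m$ for given $N$ leads, up to truncation at one, to
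$p_i\propto\{q_ih_{m,i}(\sigma^2+b_i^2)\}^{1/2}$, the form of rule found in the asymptotic
theory. As $b$ is unknown one must use a guess for it, and the theorem holds for every guess.
\end{rem}

\subsection{Model selection and active learning}

A single sample serves all the models. Moreover only the residual $b$ of the \emph{largest}
space enters $B_m$: the part of the bias of $S_m$ that lies in $S$ causes no fluctuation. The
standard penalization argument then gives an oracle inequality.

\begin{thm}\label{selection}
In the setting of Theorem \ref{regression}, let $\pi_m>0$ with $\sum_m\pi_m\le1$, and let
$pen(m)\ge4B_m(\delta\pi_m)^2$. If $\hat m$ minimizes $L_n(\hat x_m)+pen(m)$, then with
probability at least $1-\delta$
$$\|\hat x_{\hat m}-x_0\|_{n,q}^2\le\min_m\big\{3\|x_m-x_0\|_{n,q}^2+4\,pen(m)\big\}.$$
\end{thm}

An admissible penalty can be computed from upper bounds on $\sigma$ and $\max_i|b_i|$.

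\subsection{Error bounds for general classes}

Exact balance is too expensive for a class whose linear span is large. We then ask that
$|W-\one|_*\le1$, where $|\cdot|_*$ is a given seminorm on $\R^n$. The relevant assumption is
a weak form of small hereditary discrepancy, with parameters $\alpha,\gamma>0$.

\begin{description}
\item[AD] Let $0<\theta\le1$, let $w\in[0,\infty)^n$ satisfy $|w-\one|_*\le1$, and let $I$ be
a nonempty subset of $\{i:p_i<1,\ 0<w_i\le\theta/p_i\}$. Then some vector $s$ supported on
$I$ has $\|s\|_1\ge|I|$ and $|w\circ s|_*\le\alpha\theta^\gamma$.
\end{description}

The vector $s$ may be a signing of $I$, for instance. The assumption is deterministic and
requires only one such vector for each $w$ and $I$.

\begin{thm}\label{general}
For all $\eta,\gamma>0$ there is $\alpha_0=\alpha_0(\eta,\gamma)>0$ with the following
property. If [AD] holds with $\alpha\le\alpha_0$, there is a random vector $W$ dominated by
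$p$ such that
$$|W-\one|_*\le1\ \text{ almost surely},\qquad\E\,\#\{i:W_i>0\}\le(1+\eta)N .$$
\end{thm}

\begin{ex}[Bounded classes]
Let $p_i=N/n$. Let $\mathcal F$ be a class containing $\one$, such that every set $I$ has a
signing $\chi$ with $\sup_{f\in\mathcal F}|\sum_{i\in I}\chi_if_i|\le A|I|^a$, where
$0\le a<1$. Put $\Delta=8AN^{a-1}/\alpha_0(\eta,1-a)$, assume $\Delta\le1$, and let
$|w|_*=\sup_{f\in\mathcal F}|\langle w,f\rangle|/(n\Delta)$.

For $w$ and $I$ as in [AD] we have $\sum_iw_i\le2n$. So at least half of the $i\in I$ have
$w_i\le w^*:=\min(\theta n/N,4n/|I|)$. Take the signing $\chi$ of these indices, and set
$s_i=2\chi_iw^*/w_i$ on them and $s_i=0$ elsewhere. Then $\|s\|_1\ge|I|$ and
$|w\circ s|_*\le2w^*A|I|^a/(n\Delta)\le\alpha_0\theta^{1-a}$. Hence there is a dominated
scheme, with at most $(1+\eta)N$ labels on average, for which almost surely
$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_i(W_i-1)f_i\Big|\le\Delta .$$
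A set system whose shatter function is $O(|I|^{d_0})$, with $d_0>1$, satisfies the hypothesis
with $a=1/2-1/(2d_0)$ \citep{Matousek}. For V--C dimension $d_0\ge2$ the error is thus
$O(N^{-1/2-1/(2d_0)})$ in every realization, while independent sampling has errors of order
$N^{-1/2}$ when $N\le n/2$.
\end{ex}

\begin{ex}[Arbitrary linear models]
Let $a_i=(q_i/n)^{1/2}(\phi_j(t_i))_{j\le d}$, so that $\sum_ia_ia_i^t=I_d$ and
$\sum_i\|a_i\|^2=d$. Fix $\kappa\in(0,1)$, let $|w|_*=\|\sum_iw_ia_ia_i^t\|/\kappa$ and
$\alpha_0=\alpha_0(\eta,1/2)$. Raise each $p_i$, if necessary, to
$\min\{1,32\|a_i\|^2/(\alpha_0\kappa)^2\}$.

\citet{KLS} prove that positive semidefinite matrices $A_i$ of rank at most one have a signing
with $\|\sum_is_iA_i\|\le4\|\sum_iA_i^2\|^{1/2}$. For $w$ and $I$ as in [AD], the matrices
$A_i=w_ia_ia_i^t$, $i\in I$, have norm at most $\theta(\alpha_0\kappa)^2/32$, and their sum
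has norm at most $2$. So [AD] holds with $\alpha_0$ and $\gamma=1/2$.

We obtain weights dominated by the original $p$, with at most $(1+\eta)N+C_\eta d/\kappa^2$
labels on average, whose Gram matrix is always within $\kappa$ of $I_d$. The normal equations
give
$$\|\hat x_m-x_m\|_{n,q}\le(1-\kappa)^{-1}\|R_m(W\circ(y-x_m))\|_{n,q}.$$
So the risk bound in \eqref{eq:risk} and the bound \eqref{eq:prob} hold with $b$ replaced by
$x_0-x_m$ and with the factors $(1-\kappa)^{-2}$ and $(1-\kappa)^{-1}$. This is the version to
use when $\dim V_S$ is of order $d^2$. It does not assert that $\hat x_m$ is unbiased.
\end{ex}

\section{Iterative procedure: moving the sampling thresholds}\label{iter}

\subsection{Splitting a density into balanced pieces}

Let $\pi\propto e^{-\Psi}$ be a probability density with finite second moments on an affine
subspace of $\R^M$, where $\Psi$ is Lipschitz. Gradients are taken along the subspace. The
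procedure is the following.
\begin{enumerate}
\item Draw $\xi$ from $\pi$ and set $\Psi_0=\Psi$.
\item At step $j=0,1,\ldots$:
\begin{itemize}
\item draw $\xi'_j$, with fresh randomness, from the density proportional to $e^{-\Psi_j}$;
\item set $D_j=\xi_j'-\xi$;
\item set $\Psi_{j+1}(s)=\Psi_j(s)+\Psi_j(s+D_j)$.
\end{itemize}
\end{enumerate}
Let $\beta_0,\beta_1,\ldots$ be fair $\{0,1\}$--valued variables, independent of each other
and of the procedure. Write $\E_\beta$ for the average over them alone, and put
$$\xi^{(j)}=\xi+\beta_0D_0+\cdots+\beta_{j-1}D_{j-1}.$$

\begin{lema}\label{doubling}
For every $j\ge0$ and $v\in\R^M$:
\begin{enumerate}
\item[(a)] $\xi^{(j)}$ has law $\pi$;
\item[(b)] $\E\langle v,\E_\beta\nabla\Psi(\xi^{(j)})\rangle^2
=2^{-j}\,\E\langle v,\nabla\Psi(\xi)\rangle^2$;
\item[(c)] $\E\langle v,D_j\rangle^2\le2^{1-j}\Var\langle v,\xi\rangle$, with equality for
$j=0$.
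\end{enumerate}
Consequently $\xi^{(j)}$ converges almost surely to a vector $\xi^{(\infty)}$ of law $\pi$.
\end{lema}

\subsection{One round of thinning}\label{round}

Let $r_1,\ldots,r_M\in(0,1)$ be retention probabilities. Let $\xi_1,\ldots,\xi_M$ be
independent, with densities
$$(1-r_i)e^{-\rho_i(s)},\qquad\rho_i(s)=s\,(1-\one_{s<0}/r_i).$$
Equivalently, $\xi_i$ is the difference of two independent exponential variables with means
$1$ and $r_i/(1-r_i)$. Thus $P(\xi_i<0)=r_i$, and $\tau_i^2=\Var\xi_i$ satisfies
$(1-r_i)\tau_i\le1$. Define $\omega(s)=(\one_{s_i<0}/r_i)_{i\le M}$. Then $\omega(\xi)$ is a
vector of independent weights for $(r_i)$, and almost everywhere
\begin{equation}\label{eq:score}
\nabla\sum_i\rho_i(s_i)=\one-\omega(s).
\end{equation}

We choose a random vector $G$ that carries partial information about $\xi$, and run the
procedure above, conditionally on $G$, with the conditional law of $\xi$ as $\pi$. The
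weights for the round are
\begin{equation}\label{eq:U}
U=\E_\beta\,\omega(\xi^{(\infty)}).
\end{equation}
If $\xi_i$ is generated from $u_i$ by its quantile function, a shift of $\xi_i$ amounts to a
change of the threshold to which $u_i$ is compared. So $U$ is an average over thresholds chosen
after seeing $u$. Two choices of $G$ give the next two lemmas.

\begin{lema}\label{exact}
Let $V\subset\R^M$ be a subspace of dimension at most $k$. There is $U$, dominated by $(r_i)$
and balanced on $V$, with $\E F(U)\le14\sqrt{Mk}$.
\end{lema}

\begin{lema}\label{convex}
Let all $r_i$ equal $r$. Let $K\subset\R^M$ be closed, convex and symmetric, with nonempty
interior. Suppose that every nonempty $I\subset\{1,\ldots,M\}$ supports some $s\in K$ with
$\|s\|_1\ge|I|/\alpha$. There is $U$, dominated by $(r_i)$, with $U-\one\in K$ almost surely
and $\E F(U)\le C_r\alpha^{1/9}M$, where $C_r$ depends only on $r$.
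\end{lema}

\subsection{Effective sample size}\label{effective}

A single round on the whole design would have a cost that grows with $n$. We therefore thin
gradually, as is usual when passing from discrepancy to sampling. Fix $r\in(0,1)$, put
$p_i^{(l)}=\min(1,r^{-l}p_i)$, and choose $J$ with $p^{(J)}=\one$. Start from $W^{(J)}=\one$.
In round $l=J-1,\ldots,0$:
\begin{itemize}
\item set $r_i=p_i^{(l)}/p_i^{(l+1)}$ and $A_l=\{i:r_i<1,\ W_i^{(l+1)}>0\}$;
\item given $W^{(l+1)}$, draw weights $U$ on $A_l$ dominated by $(r_i)_{i\in A_l}$, and put
$U_i=1$ elsewhere;
\item set $W^{(l)}=W^{(l+1)}\circ U$.
\end{itemize}
Let $f_l$ be the expected number of fractional coordinates of $U$ in $A_l$. Let $F_l$ be the
expected number of fractional coordinates of $W^{(l)}$, relative to $p^{(l)}$, and put
$N_l=r^{-l}N+F_l$.

\begin{lema}\label{rounds}
Each $W^{(l)}$ is dominated by $p^{(l)}$, and
$$N_J=r^{-J}N,\qquad\E|A_l|\le N_{l+1},\qquad N_l\le rN_{l+1}+f_l .$$
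\end{lema}

Theorems \ref{main} and \ref{general} follow from this recursion. The next result shows that
no other construction improves on the order of the overhead in Theorem \ref{main}.

\begin{thm}\label{lower}
Let $k$ divide $n$, let $p_i=N/n\le1/2$, and let $V$ be spanned by the indicators of $k$
disjoint blocks of size $n/k$. Every $W$ dominated by $p$ and balanced on $V$ satisfies
$$\E\,\#\{i:W_i>0\}\ge\big(\sqrt N+\tfrac1{16}\sqrt k\,\big)^2 .$$
\end{thm}

\begin{rem}
Our bounds on the sample size hold in expectation, and the constants have not been optimized.
Exact balance is reached only in the limit of the procedure. Step $j$ samples a log-concave
density whose potential is a sum of $2^j$ translates of $\Psi$, and it halves the variance of
the imbalance. We do not claim a polynomial time algorithm for exact balance.
\end{rem}

\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma \ref{doubling}]
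Let $\mathcal D_j$ be the $\sigma$--field generated by $D_0,\ldots,D_{j-1}$. We claim that,
given $\mathcal D_j$, the vector $\xi$ has density proportional to $e^{-\Psi_j}$. This holds
for $j=0$. If it holds for $j$, then $\xi$ and $\xi_j'$ are conditionally i.i.d.\ given
$\mathcal D_j$. The conditional density of $(\xi,D_j)$ at $(s,D)$ is then proportional to
$e^{-\Psi_j(s)-\Psi_j(s+D)}$, and conditioning on $D_j$ proves the claim for $j+1$. In
particular the procedure is almost surely well defined.

(a) Fix the values of the bits and argue by induction. If $\beta_j=0$, then
$\xi^{(j+1)}=\xi^{(j)}$. If $\beta_j=1$, then $\xi^{(j+1)}$ is obtained from $\xi^{(j)}$ by
replacing $\xi$ with $\xi_j'$. The law is unchanged, because $(\xi_j',D_0,\ldots,D_{j-1})$ and
$(\xi,D_0,\ldots,D_{j-1})$ have the same law.

(b) We have $\E_\beta\nabla\Psi(\xi^{(j)})=2^{-j}\nabla\Psi_j(\xi)$, where all gradients exist
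almost surely by (a). The function $e^{-\Psi_j}$ is integrable and $\Psi_j$ is Lipschitz. So
the weak gradient of $e^{-\Psi_j}$ is integrable and has integral zero, which means that
$\E(\nabla\Psi_j(\xi)\mid\mathcal D_j)=0$. Hence
$$\nabla\Psi_{j+1}(\xi)=\nabla\Psi_j(\xi)+\nabla\Psi_j(\xi_j')$$
is a sum of two conditionally i.i.d.\ centred vectors. Thus
$\E\langle v,\nabla\Psi_j(\xi)\rangle^2$ doubles at each step, which gives (b).

(c) Put $c_j=\E\Var(\langle v,\xi\rangle\mid\mathcal D_j)$, so that
$\E\langle v,D_j\rangle^2=2c_j$. The midpoint $\mu=(\xi+\xi_j')/2$ differs from $\xi$ by the
$\mathcal D_{j+1}$--measurable vector $D_j/2$. Therefore
$$c_{j+1}=\E\Var(\langle v,\mu\rangle\mid\mathcal D_{j+1})
\le\E\Var(\langle v,\mu\rangle\mid\mathcal D_j)=c_j/2 .$$
Finally, (c) gives $\sum_j\E\|D_j\|<\infty$. So $\xi^{(j)}$ converges almost surely, and by
(a) the limit has law $\pi$.
\end{proof}

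Two facts about \eqref{eq:U} are used in both of the next proofs. Given $G$, the vectors
$\xi^{(\infty)}$ and $\xi$ have the same law. By Jensen's inequality, $U$ is therefore dominated
by $(r_i)$. Also, almost surely no coordinate of $\xi^{(\infty)}$ vanishes, so bounded
convergence gives
\begin{equation}\label{eq:conv}
\E_\beta\,\omega(\xi^{(j)})\longrightarrow U\quad\text{almost surely}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{exact}]
Let $G$ be the Euclidean projection of $\xi$ onto $V^\perp$. Given $G$, the vector $\xi$ has a
density on $G+V$ proportional to $e^{-\Psi}$, with $\Psi(s)=\sum_i\rho_i(s_i)$. By
\eqref{eq:score}, $\langle v,\nabla\Psi\rangle=\langle v,\one-\omega\rangle$ for $v\in V$.
Lemma \ref{doubling}(b) and \eqref{eq:conv} give $\langle v,U-\one\rangle=0$ almost surely.
Letting $v$ run through a basis shows that $U$ is balanced.

To count fractional coordinates, we first predict $\xi_i$ from $G$. Let $\Pi$ be the Euclidean
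projector onto $\{(v_i/\tau_i)_i:v\in V\}$, and let $\tilde\xi_i=(\xi_i-\E\xi_i)/\tau_i$. The
vector $\tilde\xi-\Pi\tilde\xi$ does not change when an element of $V$ is added to $\xi$, so it
is a function of $G$. Fix $i$ with $\Pi_{ii}<1$ and put
$$\vartheta=-\frac{\tau_i}{1-\Pi_{ii}}\sum_{i'\ne i}\Pi_{ii'}\tilde\xi_{i'},\qquad
z=\xi_i+\vartheta=\E\xi_i+\frac{\tau_i\,(\tilde\xi-\Pi\tilde\xi)_i}{1-\Pi_{ii}} .$$
Then $z$ is a function of $G$, and $\vartheta$ is independent of $\xi_i$. Since
$\sum_{i'}\Pi_{ii'}^2=\Pi_{ii}$,
$$\E\vartheta^2=\tau_i^2\,\frac{\Pi_{ii}}{1-\Pi_{ii}} .$$
Let $\nu^2=\E(\vartheta^2\mid G)=\E((\xi_i-z)^2\mid G)$, so that $\Var(\xi_i\mid G)\le\nu^2$.

For every value of the bits,
$$|\xi_i^{(\infty)}-z|\le T:=|\E_\beta\xi_i^{(\infty)}-z|+\frac12\sum_{j\ge0}|D_{j,i}| .$$
By Jensen's inequality the first term has conditional second moment at most $\nu^2$.
Lemma \ref{doubling}(c) and Minkowski's inequality then give
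$$\E(T^2\mid G)^{1/2}\le\nu+\frac\nu2\sum_{j\ge0}2^{(1-j)/2}=c\,\nu,\qquad c=2+\sqrt2 .$$
If $U_i$ is fractional, then $\xi_i^{(\infty)}$ takes both negative and nonnegative values as
the bits vary, and so $|z|\le T$. Apply Markov's inequality conditionally on $G$. For any
$a>0$,
\begin{align*}
P(U_i\text{ is fractional})
&\le P(|z|\le a)+c^2\,\E\big(\nu^2z^{-2}\one_{|z|>a}\big)\\
&=P(|z|\le a)+c^2\,\E\big(\vartheta^2z^{-2}\one_{|z|>a}\big)\\
&\le2(1-r_i)\big(a+c^2\,\E\vartheta^2/a\big).
\end{align*}
The last line uses that, given $\vartheta$, the density of $z$ is at most $1-r_i$. Optimizing
over $a$ and using $(1-r_i)\tau_i\le1$, we bound the probability by
$4c\,\{\Pi_{ii}/(1-\Pi_{ii})\}^{1/2}$. This is at most $14\sqrt{\Pi_{ii}}$ when
$\Pi_{ii}\le1/196$, and otherwise $14\sqrt{\Pi_{ii}}\ge1$. So in all cases
$P(U_i\text{ is fractional})\le14\sqrt{\Pi_{ii}}$. Since $\sum_i\Pi_{ii}\le k$, the
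Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rounds}]
Suppose that $W^{(l+1)}$ is dominated by $p^{(l+1)}$, and let $\Phi$ be convex. The function
$\Phi_1(w)=\E\,\Phi(w\circ\omega^{(r_i)})$ is convex, and the choice of $U$ gives
$\E(\Phi(W^{(l)})\mid W^{(l+1)})\le\Phi_1(W^{(l+1)})$. Hence
$$\E\,\Phi(W^{(l)})\le\E\,\Phi_1(\omega^{p^{(l+1)}})=\E\,\Phi(\omega^{p^{(l)}}),$$
and domination follows by induction. Clearly $F_J=0$. By \eqref{eq:size},
$\E|A_l|\le\sum_ip_i^{(l+1)}+F_{l+1}\le N_{l+1}$.

A fractional coordinate $i$ of $W^{(l+1)}$ has $p_i^{(l+1)}<1$, so $r_i=r$ and $i\in A_l$.
Consequently $W_i^{(l)}$ can be fractional in only two ways. Either $i\in A_l$ and $U_i$ is
fractional, or $W_i^{(l+1)}$ is fractional and $U_i=1/r$. The event $U_i=1/r$ has conditional
probability at most $r$. So $F_l\le rF_{l+1}+f_l$, and it remains to add $r^{-l}N$ to both
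sides.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Run the rounds of Section \ref{effective} with $r=1/4$. In round $l$ apply Lemma \ref{exact}
to the restrictions to $A_l$ of the vectors $W^{(l+1)}\circ v$, $v\in V$. Then
$\langle W^{(l)},v\rangle=\langle W^{(l+1)},v\rangle$ for all $v\in V$. So $W=W^{(0)}$ is
balanced on $V$, and by Lemma \ref{rounds} it is dominated by $p$. Moreover
$f_l\le14\,\E\sqrt{k|A_l|}\le14\sqrt{kN_{l+1}}$, whence
$$N_l\le\tfrac14N_{l+1}+14\sqrt{kN_{l+1}}
\le\big(\tfrac12\sqrt{N_{l+1}}+14\sqrt k\,\big)^2 .$$
Iterating from $\sqrt{N_J}=2^J\sqrt N$ gives $\sqrt{N_0}\le\sqrt N+28\sqrt k$. Finally,
$N_0=N+\E F(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Use a coupling with $W=\E(\omega^p\mid W)$. Fix a block and put $\nu=N/k$. Let $Q$ be the
number of its indices with $W_i>0$, and let $T$ be the number with $u_i<p_i$. Then $Q\ge T$.
Balance gives $Q\ge1$ and $\E(T\mid W)=\nu$, and so $Q\ge\nu$. It suffices to prove that
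$$\E Q-\nu\ge\sqrt\nu/8+1/256,$$
since the theorem follows by summing over the blocks.

If $\nu<1/2$, this follows from $Q\ge1$. Let $\nu\ge1/2$. The binomial variable $T$ has mean
$\nu$ and variance $s^2\ge\nu/2\ge1/4$. Its fourth central moment is at most
$3s^4+s^2\le7s^4$. H\"older's inequality gives $\E|T-\nu|\ge s/\sqrt7$, and therefore
$$\E Q-\nu\ge\E(T-\nu)_+=\tfrac12\E|T-\nu|\ge\frac{\sqrt\nu}{2\sqrt{14}}
\ge\frac{\sqrt\nu}8+\frac1{256}. \qedhere$$
\end{proof}

The proof of Lemma \ref{convex} uses the following published result. A set $I$ is
\emph{$t$--shattered} by $\mathcal A\subset\R^M$ if there are levels $c_i$ such that, for each
signing $\chi$ of $I$, some $a\in\mathcal A$ has $\chi_i(a_i-c_i)\ge t$ for all $i\in I$. Let
$\operatorname{vc}(\mathcal A,t)$ be the largest size of such a set.

\medskip\noindent\textbf{Theorem} \citep[Theorem 1]{MV}. \emph{There are absolute constants
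$c,C>0$ such that, for every $\mathcal A\subset[-1,1]^M$, every probability measure $\mu$ on
the coordinates and every $t\in(0,1)$, the $t$--covering number of $\mathcal A$ in $L_2(\mu)$
is at most $(2/t)^{C\operatorname{vc}(\mathcal A,ct)}$.}
\medskip

\begin{proof}[Proof of Lemma \ref{convex}]
Here $C$ denotes constants that depend only on $r$. We may intersect $K$ with the $\ell_1$
ball of radius $M/\alpha$ without losing the hypothesis, so assume that $K$ is compact. Then
$\|g\|_K=\max_{s\in K}\langle s,g\rangle$ is a norm, whose gradient belongs to $K$ wherever it
exists. Let $H$ be independent of $\xi$, with density proportional to $e^{-\|\cdot\|_K}$. (Noise
of this form is used in differential privacy by \citealp{HT}.) The variable $\|H\|_K$ has the
Gamma law with shape $M$, so $\E\|H\|_K^4\le24M^4$.

\emph{The constraint.} Take $G=\xi+H$. Given $G$, the density of $\xi$ is proportional to
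$e^{-\Psi}$, with
$$\Psi(s)=\sum_i\rho_i(s_i)+\|G-s\|_K .$$
By \eqref{eq:score} and the symmetry of $K$, we have $\omega-\one+\nabla\Psi\in K$ almost
everywhere. Evaluate this at $\xi^{(j)}$, average over the bits and let $j\to\infty$. Since $K$
is closed and convex, Lemma \ref{doubling}(b) and \eqref{eq:conv} give $U-\one\in K$.

\emph{The size of the first shift.} Write $D=D_0$ and $\bar\xi=\xi-\E\xi$. We prove that
\begin{equation}\label{eq:D}
\E\|D\|^2\le CM\alpha^{1/3}.
\end{equation}
The vectors $\xi+D$ and $\xi$ have the same law, so $\E\|D\|^2=-2\E\langle\bar\xi,D\rangle$.
Likewise $H-D=G-\xi_0'$ has the law of $H$, so $\E\|D\|_K^4\le384M^4$. For $L>0$, let $T_L$
truncate each coordinate to $[-L,L]$. For real $x$ and $g$,
$$|x|\,|g-T_Lg|\le g^2/4+(x^2-L|x|)_+\le g^2/4+|x|^3/L .$$
Applying this in each coordinate and rearranging, we get
\begin{equation}\label{eq:trunc}
\E\|D\|^2\le4\,\E|\langle\bar\xi,T_LD\rangle|+CM/L .
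\end{equation}

For $\varrho>0$ let $\mathcal A_\varrho=\{T_Lg/L:\|g\|_K\le\varrho\}\subset[-1,1]^M$. Suppose
that it $t$--shatters a nonempty set $I$, and take $s\in K$ supported on $I$ with
$\|s\|_1\ge|I|/\alpha$. Choose a signing $\chi$ of $I$ with $\chi_is_i=|s_i|$, and apply the
definition to $\chi$ and to $-\chi$. As truncation is nondecreasing and $1$--Lipschitz, we
find $g,g'$ with $\|g\|_K,\|g'\|_K\le\varrho$ and $\chi_i(g_i-g_i')\ge2tL$ on $I$. Then
$2tL\|s\|_1\le\langle s,g-g'\rangle\le2\varrho$. Hence
$$\operatorname{vc}(\mathcal A_\varrho,t)\le\frac{\alpha\varrho}{tL}.$$

Now symmetrize with independent random signs and condition on $\bar\xi$. The resulting process
is sub-Gaussian for the metric $\|\bar\xi\|\,\|\cdot\|_{L_2(\mu)}$, where
$\mu_i=\bar\xi_i^2/\|\bar\xi\|^2$. Since $0\in\mathcal A_\varrho$, Dudley's entropy bound and
the theorem quoted above give
$$\Big(\E\sup_{a\in\mathcal A_\varrho}\langle\bar\xi,a\rangle^2\Big)^{1/2}
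\le C(\E\|\bar\xi\|^2)^{1/2}\int_0^1\sqrt{\frac{\alpha\varrho}{tL}\log\frac2t}\,dt
\le C\sqrt{\frac{M\alpha\varrho}L}.$$
Split according to the events $(m-1)M\le\|D\|_K<mM$, $m\ge1$, and use the Cauchy--Schwarz
inequality on each. This yields
$$\E|\langle\bar\xi,T_LD\rangle|
\le CM\sqrt{\alpha L}\sum_{m\ge1}\sqrt m\;P\big(\|D\|_K\ge(m-1)M\big)^{1/2}
\le CM\sqrt{\alpha L},$$
where the series is bounded by means of the fourth moment of $\|D\|_K$. Taking
$L=\alpha^{-1/3}$ in \eqref{eq:trunc} proves \eqref{eq:D}.

\emph{The fractional coordinates.} If $U_i$ is fractional, then $|\xi_i|\le\sum_j|D_{j,i}|$.
By Lemma \ref{doubling}(c), $\E D_{j,i}^2\le2^{-j}\,\E D_{0,i}^2$, so this sum has second
moment at most $12\,\E D_{0,i}^2$. The density of $\xi_i$ is at most one. For every $a>0$ we
thus have
$$\E F(U)\le2aM+12\,\E\|D\|^2/a^2 .$$
Take $a=\alpha^{1/9}$ and use \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
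Let $r=(1+\eta)^{-1/2}$. Round each $p_i$ up to the nearest integer power $p_i'\le1$ of $r$, so
that $N'=\sum_ip_i'\le N/r$. Run the rounds of Section \ref{effective} for $p'$. Every
$i\in A_l$ then has $r_i=r$, $p_i<1$ and $0<W_i^{(l+1)}\le r^l/p_i$.

Put $\Delta_l=(1-r^{\gamma/2})r^{\gamma l/2}$, so that $\sum_{l\ge0}\Delta_l=1$. Suppose
inductively that $|W^{(l+1)}-\one|_*\le\sum_{l'>l}\Delta_{l'}$. Let
$$K=\{s\in\R^{A_l}:|W^{(l+1)}\circ s|_*\le\Delta_l\},$$
with $s$ extended by zero. By [AD] with $\theta=r^l$, this set satisfies the hypothesis of
Lemma \ref{convex} with parameter
$$\tilde\alpha_l=\frac{\alpha r^{\gamma l}}{\Delta_l}
=\frac{\alpha\,r^{\gamma l/2}}{1-r^{\gamma/2}} .$$
Take $U$ from that lemma. Then $|W^{(l)}-W^{(l+1)}|_*\le\Delta_l$, which continues the
induction. So $W=W^{(0)}$ satisfies $|W-\one|_*\le1$. It is dominated by $p'$, and hence by $p$.

By Lemmas \ref{convex} and \ref{rounds}, $N_l\le(r+C_r\tilde\alpha_l^{1/9})N_{l+1}$. Therefore
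$$N_0\le N'\exp\Big(\frac{C_r}r\sum_{l\ge0}\tilde\alpha_l^{1/9}\Big).$$
The series is geometric. If $\alpha$ is small enough in terms of $\eta$ and $\gamma$, the
exponential is at most $1/r$, and then $N_0\le N/r^2=(1+\eta)N$. Conclude by \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{transfer}]
Let $Q(s)=\inf\{t:P(\Phi(\omega^p,y)>t)\le s\}$. This function is nonincreasing and
$Q(s)\le B(s)$. Put $a=Q(\delta)$ and $\bar B=\delta^{-1}\int_0^\delta B(s)\,ds$, so that
$\bar B\ge a$. We may assume that $\bar B$ is finite. The function $(\Phi-a)_+$ is convex in
$w$. Applying \eqref{eq:cx} conditionally on $y$ gives
$$\E(\Phi(W,y)-a)_+\le\E(\Phi(\omega^p,y)-a)_+=\int_0^\delta(Q(s)-a)\,ds\le\delta(\bar B-a).$$
By Markov's inequality, $P(\Phi(W,y)\ge t)\le\delta$ for every $t>\bar B$. Now let $t$ decrease
to $\bar B$. The last assertion is Jensen's inequality, since the mean of $\log(1/s)$ over
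$(0,\delta)$ is $\log(e/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regression}]
Balance on $V_S$ means that $\langle W\circ x,x'\rangle_{n,q}=\langle x,x'\rangle_{n,q}$ for
all $x,x'\in S$. Write $y=Rx_0+b+\varepsilon$ and put $\hat Z=R(W\circ(b+\varepsilon))$.
Expanding the square gives, for $x\in S$,
\begin{equation}\label{eq:loss}
L_n(x)=\|x-x_0\|_{n,q}^2-2\langle\hat Z,x\rangle_{n,q}+\text{a term free of }x .
\end{equation}
So the minimizer over $S_m$ is unique, and
$$\hat x_m-x_m=R_m\hat Z=R_m(W\circ(b+\varepsilon)).$$
This expression is linear in $W$. With $\omega^p$ in place of $W$ it equals $Z_m$, because
$R_mb=0$. The convex comparison follows from \eqref{eq:cx}, applied conditionally on the noise,
and it implies \eqref{eq:risk}.

For the sum $Z_m$ of independent centred vectors, Theorem 4 of \citet{Adamczak} states that,
for all $t>0$,
$$P\big(\|Z_m\|_{n,q}\ge(1+\eta)\E\|Z_m\|_{n,q}+t\big)
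\le e^{-t^2/(3\lambda_m)}+3e^{-t/(C_\eta\Lambda_m)} .$$
Since $\E\|Z_m\|_{n,q}\le\sqrt{\mathcal V_m}$, the bound \eqref{eq:prob} holds for $Z_m$ with
$\log(4/\delta)$ in place of $\log(4e/\delta)$. That bound is concave in $\log(1/\delta)$, and
Lemma \ref{transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{selection}]
By \eqref{eq:prob} and a union bound, with probability at least $1-\delta$ we have
$4\|R_m\hat Z\|_{n,q}^2\le pen(m)$ for all $m$. Work on this event, fix $m$ and write
$\hat x=\hat x_{\hat m}$. From $L_n(\hat x)+pen(\hat m)\le L_n(x_m)+pen(m)$ and
\eqref{eq:loss},
$$\|\hat x-x_0\|_{n,q}^2\le\|x_m-x_0\|_{n,q}^2+pen(m)-pen(\hat m)
+2\langle\hat Z,\hat x-x_m\rangle_{n,q}.$$
The vector $\hat x-x_m$ lies in the span of the $\phi_j$ with
$j\in\mathcal I_m\cup\mathcal I_{\hat m}$. Hence
\begin{align*}
2\langle\hat Z,\hat x-x_m\rangle_{n,q}
&\le4\|R_m\hat Z\|_{n,q}^2+4\|R_{\hat m}\hat Z\|_{n,q}^2+\tfrac14\|\hat x-x_m\|_{n,q}^2\\
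&\le pen(m)+pen(\hat m)+\tfrac12\|\hat x-x_0\|_{n,q}^2+\tfrac12\|x_m-x_0\|_{n,q}^2 .
\end{align*}
Substituting and rearranging gives the result.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak(2008)]{Adamczak} Adamczak, R. (2008). A tail inequality for suprema of
unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.}
13, 1000--1034.

\bibitem[Akbas and Sra(2026)]{AS} Akbas, E. and Sra, S. (2026). Boolean small-ball
inequalities for discrepancy theory. arXiv:2609.20785.

\bibitem[Bansal(2019)]{Bansal} Bansal, N. (2019). On a generalization of iterated and
randomized rounding. \emph{Proc. STOC}.

\bibitem[Bansal et~al.(2018)]{BDGL} Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2018).
The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Proc. STOC}.

\bibitem[Batson et~al.(2012)]{BSS} Batson, J., Spielman, D. A. and Srivastava, N. (2012).
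Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

\bibitem[Chen and Price(2019)]{CP} Chen, X. and Price, E. (2019). Active regression via
linear-sample sparsification. \emph{Proc. COLT}.

\bibitem[Cohen and Migliorati(2017)]{CM} Cohen, A. and Migliorati, G. (2017). Optimal weighted
least-squares methods. \emph{SMAI J. Comput. Math.} 3, 181--203.

\bibitem[Derezi\'nski et~al.(2022)]{DWH} Derezi\'nski, M., Warmuth, M. K. and Hsu, D. (2022).
Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.} 23.

\bibitem[Deville and S\"arndal(1992)]{DS} Deville, J.-C. and S\"arndal, C.-E. (1992).
Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

\bibitem[Deville and Till\'e(2004)]{DT04} Deville, J.-C. and Till\'e, Y. (2004). Efficient
balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

\bibitem[Deville and Till\'e(2005)]{DT05} Deville, J.-C. and Till\'e, Y. (2005). Variance
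approximation under balanced sampling. \emph{J. Statist. Plann. Inference} 128, 569--591.

\bibitem[Ercan(2026)]{Ercan} Ercan, E. (2026). Vector balancing in convex order.
arXiv:2609.38228.

\bibitem[Fermin and Lude\~na(2012)]{FL} Fermin, A. K. and Lude\~na, C. (2012). Probability
bounds for active learning in the regression problem. arXiv preprint, revised January 2018.

\bibitem[Geng and Nair(2014)]{GN} Geng, Y. and Nair, C. (2014). The capacity region of the
two-receiver Gaussian vector broadcast channel with private and common messages. \emph{IEEE
Trans. Inform. Theory} 60, 2087--2104.

\bibitem[Gutenbrunner and Jure\v{c}kov\'a(1992)]{GJ} Gutenbrunner, C. and Jure\v{c}kov\'a, J.
(1992). Regression rank scores and regression quantiles. \emph{Ann. Statist.} 20, 305--330.

\bibitem[Hardt and Talwar(2010)]{HT} Hardt, M. and Talwar, K. (2010). On the geometry of
differential privacy. \emph{Proc. STOC}.

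\bibitem[Harshaw et~al.(2024)]{HSSZ} Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P.
(2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design.
\emph{J. Amer. Statist. Assoc.} 119.

\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums
of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kagan et~al.(2014)]{KYBM} Kagan, A. M., Yu, T., Barron, A. and Madiman, M. (2014).
Contribution to the theory of Pitman estimators. \emph{J. Math. Sci.} 199.

\bibitem[Kanamori and Shimodaira(2003)]{KS} Kanamori, T. and Shimodaira, H. (2003). Active
learning algorithm using the maximum weighted log-likelihood estimator. \emph{J. Statist.
Plann. Inference} 116, 149--162.

\bibitem[Kyng et~al.(2020)]{KLS} Kyng, R., Luh, K. and Song, Z. (2020). Four deviations
suffice for rank 1 matrices. \emph{Adv. Math.} 375.

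\bibitem[Matou\v{s}ek(1995)]{Matousek} Matou\v{s}ek, J. (1995). Tight upper bounds for the
discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 593--601.

\bibitem[Mendelson and Vershynin(2003)]{MV} Mendelson, S. and Vershynin, R. (2003). Entropy
and the combinatorial dimension. \emph{Invent. Math.} 152, 37--55.

\bibitem[Strassen(1965)]{Strassen} Strassen, V. (1965). The existence of probability measures
with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

\bibitem[Sugiyama(2006)]{Sugiyama} Sugiyama, M. (2006). Active learning in approximately
linear regression based on conditional expectation of generalization error. \emph{J. Mach.
Learn. Res.} 7, 141--166.

\bibitem[Wiens(2000)]{Wiens} Wiens, D. P. (2000). Robust weights and designs for biased
regression models: least squares and generalized M-estimation. \emph{J. Statist. Plann.
Inference} 83, 395--412.

\end{thebibliography}
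\end{document}
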